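\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Finite-Dimensional Solutions of Linear Forward-Backward Equations\\ with Delays and L\'evy Noise and Application to LQ Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic linear-quadratic (LQ) problems with delays are usually solved through infinite-dimensional Riccati equations. We determine when finitely many ordinary differential equations suffice. Let $\Sigma$ be the set of points that can be reached from $0$, inside $[0,T]$, by adding and subtracting the delays. Suppose that $\Sigma$ is finite, and consider a linear forward-backward equation with delays, advances and bounded deterministic coefficients, driven by Brownian motion and Teugels martingales. It is well posed uniformly in the initial time if and only if a cascade of matrix Riccati equations of sizes $n,3n,\dots,(2N-1)n$ has a regular solution. Here $n$ is the state dimension and $N$ depends only on the delays and $T$. For every uniformly convex forward LQ problem with such coefficients and deterministic data, the cascade gives an optimal feedback made of finitely many integrators and point delays. If $\Sigma$ is infinite, almost every uniformly convex problem with constant coefficients has no linear feedback of this kind, in a family that allows additive noise and cross terms in the cost. The first case covers every single delay. It covers two incommensurate delays exactly when their sum exceeds $T$. For one delay dividing $T$, an example shows that the orders of our realization cannot be lowered.
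\end{abstract}

\section{Introduction}

Nonlinear backward stochastic differential equations (BSDEs) were introduced by Pardoux and Peng \cite{PP}. Antonelli \cite{Ant} showed that coupling them with a forward equation can destroy solvability on long intervals. Global solvability under monotonicity goes back to Hu and Peng \cite{HP}, and Yu \cite{Yu} developed it into the domination-monotonicity framework.

For L\'evy noise, the basic tool is the representation theorem of Nualart and Schoutens \cite{NS} in terms of Teugels martingales; see also \cite{BEE}. For systems with delay, the adjoint equation is an anticipated BSDE \cite{PY,CW}. Xu, Tang and Meng \cite{XTM} combined these features. They studied fully coupled forward-backward equations with L\'evy noise, delays and advances (FBSDELDAs) under domination-monotonicity conditions, and expressed the optimal controls of a forward and a backward LQ problem through the solutions of the Hamiltonian systems.

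Such an expression contains conditional expectations of the future adjoint process. To run the control, one needs a formula in terms of the past. The known general formulas use operator or partial differential Riccati equations, already for deterministic systems \cite{ABCL,Ich}. In the stochastic case, Zhang and Xu \cite{ZX} treated input delay, and Ma, Xu and Zhang \cite{MXZ} treated a related class of linear forward-backward equations. Lefebvre and Miller \cite{LM} derived Riccati partial differential equations for a scalar system with delayed control in the diffusion, and computed their solution by deep learning. Meng, Wang and Zhang \cite{MWZ} obtained a Riccati system of Volterra type for a wide class of problems without delayed control in the diffusion. Exact finite-dimensional reductions have been found under special relations between the coefficients, or for special distributed delays \cite{LR,BR,FT}.

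We show that, for point delays, the existence of a finite-dimensional solution is governed by the arithmetic of the delays and the horizon. Fix $T>0$ and distinct delays $\delta_1,\dots,\delta_q>0$. We consider the linear FBSDELDA
\begin{equation}\label{main}
\left\{\begin{aligned}
&dx(t)=b(t)dt+\sigma(t)dM_t,\qquad dy(t)=f(t)dt+z(t)dM_t,\qquad h(t)=0,\\
&\Gamma(t):=(f,b,\sigma,h)(t)=\E_t[(\A\theta)(t)]+\rho(t),\qquad \theta:=(x,y,z,u),\\
&x(0)=a,\qquad y(T)=Gx(T)+\eta .
\end{aligned}\right.
\end{equation}
Here $x,y\in\R^n$, $\E_t=\E[\,\cdot\,|\F_t]$, and $M$ lists the Brownian motions and the Teugels martingales. The operator $\A$ is built from the shifts by $\pm\delta_j$ and bounded deterministic coefficients. The algebraic variable $u\in\R^m$ may be absent; in applications it is the control. We call $(a,\rho,\eta)$ the data. Nonzero initial paths are absorbed into $\rho$. Put
\[
\Sigma=\{\text{points reachable from $0$ by steps $\pm\delta_1,\dots,\pm\delta_q$ without leaving $[0,T]$}\}.
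\]
Our results are as follows.
\begin{itemize}
\item If $\Sigma$ is finite, it determines a partition of $[0,T]$ into $N$ cells. Equation \eqref{main} is then well posed, uniformly in the initial time, exactly when $N$ matrix Riccati equations have regular solutions. They have sizes $n,3n,\dots,(2N-1)n$ and are solved one after another. For deterministic data, the solution of \eqref{main} is generated on each cell by a forward equation of the corresponding size (Theorem \ref{thm:main}).
\item For finite $\Sigma$, the cascade decides whether a forward LQ problem is uniformly convex and, if it is, gives the optimal feedback (Theorem \ref{thm:flq}). The weights may be indefinite. Current and delayed states and controls may all enter the drift, the diffusion and the jumps. The cascade also solves the backward LQ problem with nonnegative weights and a uniformly positive control weight (Theorem \ref{thm:blq}).
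\item If $\Sigma$ is infinite, the optimal state of almost every uniformly convex forward problem with constant coefficients has no finite-dimensional linear realization. The family considered includes additive noise and cross terms between present and delayed variables. For one delay $\delta$ and $T=N\delta$, the orders $n,3n,\dots,(2N-1)n$ are attained, given $n$ Brownian motions (Theorem \ref{thm:sharp}).
\end{itemize}
The set $\Sigma$ is finite for commensurate delays. For two incommensurate delays it is finite exactly when $T<\delta_1+\delta_2$. Unlike \cite{XTM}, we treat only linear equations with deterministic coefficients.

For deterministic systems, Bellman \cite{Bel} and Guinn \cite{Gu} removed commensurate delays by stacking the pieces of the trajectory. This does not apply directly to \eqref{main}, because the pieces are adapted to different filtrations. We stack the \emph{forecasts} of the future pieces instead. The noise enters their equations through one $n\times n$ matrix function $P$, the gain in the relation $z=P\sigma$, and $P$ turns out to be a corner of the Riccati solution.

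Several other ideas are borrowed. Boundary value systems are used as in Gohberg and Kaashoek \cite{GK}, and backward Volterra equations as in Yong \cite{Y08}. The models without delay for our Riccati criteria are Yong \cite{Y99} and Sun, Li and Yong \cite{SLY}. Bounding the dimension by the span of forecast revisions is a device of realization theory; compare \cite{BS}. The threshold $\delta_1+\delta_2$ is that of the periodicity theorem of Fine and Wilf \cite{FW}.

Section 2 contains notation and two lemmas. Section 3 constructs the cascade and solves \eqref{main}. Section 4 treats the LQ problems and proves the lower bounds.

\section{Notations and Preliminaries}

Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$. Let an independent real L\'evy process be given whose L\'evy measure integrates $e^{c|x|}$ on $\{|x|>1\}$ for some $c>0$. Let $\mathbb F=(\F_t)$ be their completed filtration. The family $M=(M^i)_{i\in I}$ consists of the components of $W$ and the nonzero orthonormalized Teugels martingales, with $M^1=W^1$. We use the following facts; see \cite{NS,BEE} for the second.

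(M1) $\langle M^i,M^j\rangle_t=\delta_{ij}t$. For $s\le t$ we have $\F_t=\F_s\vee\F^s_t$, where the $\sigma$-field $\F^s_t$ generated by the increments of $M$ on $[s,t]$ is independent of $\F_s$.

(M2) Every square-integrable $\F_T$-measurable variable $\psi$ with values in a separable Hilbert space has a unique representation with predictable integrands,
\begin{equation}\label{rep}
\psi=\E\psi+\sum_i\int_0^T\nabla^i_s\psi\,dM^i_s,\qquad
\E|\psi|^2=|\E\psi|^2+\sum_i\E\int_0^T|\nabla^i_s\psi|^2ds .
\end{equation}

We apply \eqref{rep} to a process by regarding it as an $L^2(0,T)$-valued variable. It is adapted exactly when $\nabla_s^i\psi$ vanishes on $[0,s)$. If $\A$ is a deterministic bounded operator and $\tilde\psi(t)=\E_t[(\A\psi)(t)]$, then
\begin{equation}\label{comm}
\E\tilde\psi=\A\,\E\psi,\qquad \nabla^i_s\tilde\psi=\one_{[s,T]}\A\nabla^i_s\psi .
\end{equation}
We use the following notation.

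$\bullet$ $\mathbb K=l^2(I;\R^n)$ and $\mathbb H=\R^n\times\R^n\times\mathbb K\times\R^m$. For $z\in\mathbb K$ we write $z\,dM=\sum_iz^idM^i$. Matrices act on $\mathbb K$ componentwise.

$\bullet$ $L^2_{\mathbb F}(s,T;\cdot)$ is the space of square-integrable predictable processes, with norm $\|\cdot\|$. Functions are extended by zero outside their interval of definition.

$\bullet$ $(U_j\psi)(t)=\psi(t-\delta_j)$ on $L^2(0,T)$, and $U_0$ is the identity. A \emph{difference operator} is a finite sum of products of the $U_j$, the $U_j^*$, and multiplications by bounded, strongly measurable, deterministic operator functions.

\begin{defn}\label{def:order}
A process $\psi$ has \emph{order at most $r$} on $(c,c')$ if, on this interval,
\[
\psi=CX+\gamma,\qquad dX=(FX+\alpha)dt+d\mathfrak m .
\]
Here $X$ is a square-integrable adapted $\R^r$-valued process, $\mathfrak m$ is a square-integrable martingale, $C,F$ are bounded and deterministic, and $\alpha,\gamma$ are square-integrable $\F_c$-measurable processes. We call $\psi$ \emph{finite dimensional} if $[0,T]$ splits into finitely many intervals on each of which $\psi$ has finite order.
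\end{defn}

The definition allows any use of the information available before $c$. In particular, a linear closed loop made of finitely many integrators, samplers and point delays, with bounded deterministic gains, produces a finite-dimensional process. To see this, take intervals that are shorter than every delay and contain no sampling time.

\begin{lem}\label{lem:cells}
(i) Let $\Sigma$ be finite and write $\Sigma\cup(T-\Sigma)=\{0=t_0<\dots<t_N=T\}$. Each shift by $\pm\delta_j$ maps each cell $(t_{k-1},t_k)$ either onto a cell or outside $(0,T)$.

(ii) $\Sigma$ is finite if the delays are commensurate. If $q=2$ and $\delta_1/\delta_2$ is irrational, $\Sigma$ is finite if and only if $T<\delta_1+\delta_2$.
\end{lem}
\begin{proof}
(i) The set $\{t_k\}$ is closed under steps that stay in $[0,T]$. A shifted cell therefore contains no $t_k$, since otherwise the original cell would contain one. If it meets $(0,T)$, its endpoints lie in $[0,T]$ and hence in $\{t_k\}$.

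(ii) The first claim is clear. Modulo $\delta_1+\delta_2$, every step is the irrational rotation by $\pm\delta_1$. If $T\ge\delta_1+\delta_2$, the forward orbit of $0$ in $[0,\delta_1+\delta_2)$ is infinite and uses only the steps $+\delta_1$ and $-\delta_2$. If $T<\delta_1+\delta_2$, the orbit enters the gap $(T,\delta_1+\delta_2)$ in both directions, and $\Sigma$ lies in the finite segment between the first entrances.
\end{proof}

\begin{lem}\label{lem:volt}
Let $K(t,s):\R^n\to\mathbb K$ and $\Lambda_s:L^1(s,T;\mathbb K)\to\R^n$ be deterministic linear maps, measurable in their parameters, with norms at most $C$. For $\psi\in L^2_{\mathbb F}(0,T;\mathbb K)$, each of the equations
\[
\sigma(t)=\psi(t)+\sum_i\int_0^tK(t,s)\sigma^i(s)dM^i_s,\qquad\qquad v^i(s)=\psi^i(s)+\Lambda_s\nabla^i_sv\quad(i\in I)
\]
has a unique solution in this space. Its norm is at most $C'\|\psi\|$, with $C'$ depending only on $C$ and $T$.
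\end{lem}
\begin{proof}
Let $\beta>C^2$. The stochastic integral has second moment at most $C^2\E\int_0^t|\sigma|^2$. It is therefore a contraction for the weight $e^{-\beta t}$. For the second equation, the Cauchy--Schwarz inequality and \eqref{rep} give
\[
\sum_i\E\int_0^Te^{\beta s}|\Lambda_s\nabla^i_sv|^2ds\le\frac{C^2}\beta\sum_i\E\int_0^T\!\!\int_s^Te^{\beta t}|\nabla_s^iv(t)|^2dt\,ds\le\frac{C^2}\beta\E\int_0^Te^{\beta t}|v(t)|^2dt .\qedhere
\]
\end{proof}

\section{Linear FBSDELDAs and a cascade of matrix Riccati equations}

\begin{ass}\label{ass}
$\A$ is a difference operator on $L^2(0,T;\mathbb H)$, $G\in\R^{n\times n}$ is deterministic, and $\Sigma$ is finite.
\end{ass}

Let $(S_s)$ denote \eqref{main} posed on $[s,T]$, with $x(s)=a$ and $\theta=0$ before $s$. We call \eqref{main} \emph{uniformly well posed} if the following holds with a constant $K$ independent of $s\in[0,T)$. For all $a\in L^2(\F_s)$, $\rho\in L^2_{\mathbb F}(s,T;\mathbb H)$ and $\eta\in L^2(\F_T)$, problem $(S_s)$ has a unique solution, and $\|\theta\|\le K\|(a,\rho,\eta)\|$. This is the kind of conclusion drawn in \cite{XTM} from domination and monotonicity, required here from every initial time.

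We first normalize the cells. Let $\kappa:[0,N]\to[0,T]$ be piecewise affine with $\kappa(k)=t_k$. Change time by $\kappa$, multiply $b,f$ by $\kappa'$ and $\sigma,z$ by $\sqrt{\kappa'}$, and divide $dM$ by $\sqrt{\kappa'}$. This preserves (M1), (M2), the form of \eqref{main} and the order of a process on each cell. By Lemma \ref{lem:cells}, all shifts become integers. So we assume $T=N$ and $t_k=k$. Writing $\psi_l(\lambda)=\psi(l-1+\lambda)$ for $0\le\lambda\le1$, we have
\[
(\A\theta)_l(\lambda)=\sum_{j=1}^NA_{lj}(\lambda)\theta_j(\lambda)
\]
with bounded $A_{lj}$. Put $w_l=(z_l,u_l)$, $\chi_k=(x_l,y_l)_{k\le l\le N}$ and
\[
n_k=n\big(2(N-k)+1\big).
\]

The cascade is defined for $k=N,N-1,\dots,1$. Suppose that the $n\times n$ matrix functions $P_l$, $l>k$, are known. Let $p\in\R^{n\times n}$ stand for $P_k$, and consider the algebraic system
\begin{equation}\label{alg}
\Gamma_l=\sum_{j\ge k}A_{lj}(\lambda)\theta_j,\qquad z_l=P_l\sigma_l,\qquad h_l=0,\qquad k\le l\le N .
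\end{equation}
Let $\Delta_k(\lambda,p)$ be the operator $(w_l)_{l\ge k}\mapsto(z_l-P_l\sigma_l,h_l)_{l\ge k}$ obtained when $\chi_k=0$. If it is invertible, \eqref{alg} determines $(w_l)$ from $\chi_k$. This defines a matrix $H_k$ by
\[
(b_l,f_l)_{l\ge k}=H_k(\lambda,p)\chi_k .
\]
Let $\bar H_{k+1}(\lambda)=H_{k+1}(\lambda,P_{k+1}(\lambda))$, and let $\Psi_k$ solve $\Psi_k'=\bar H_{k+1}\Psi_k$, $\Psi_k(0)=I$. In the equation $\chi_k'=H_k\chi_k$, substitute $\chi_k=(x,y,\xi+\Psi_k\zeta)$ with $\zeta'=0$. For the vectors $X=(x,\xi)$ and $Y=(y,\zeta)$ in $\R^{n_k}$, this gives a linear system
\begin{equation}\label{XY}
X'=\mathbf a_kX+\mathbf b_kY,\qquad Y'=\mathbf c_kX+\mathbf d_kY,
\end{equation}
whose coefficients depend on $(\lambda,p)$. Continuity of $(x,y)$ between cells, together with the terminal condition, reads at $\lambda=1$
\begin{equation}\label{match}
\big(x,\,y,\,\xi+\Psi_k(1)\zeta\big)=(\zeta,\,e,\,Ge)\quad\text{for some }e\in\R^n .
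\end{equation}
We shall see that \eqref{match} is equivalent to $Y=\mathbf G_kX$ for a unique matrix $\mathbf G_k$. The $k$th Riccati equation is
\begin{equation}\label{ric}
\Pi_k'=\mathbf c_k+\mathbf d_k\Pi_k-\Pi_k\mathbf a_k-\Pi_k\mathbf b_k\Pi_k,\qquad \Pi_k(1)=\mathbf G_k,\qquad P_k:=\Pi_k^{11}.
\end{equation}
Here $\Pi_k^{11}$ is the upper left $n\times n$ block, and the coefficients are evaluated at $p=\Pi_k^{11}(\lambda)$. A solution $(\Pi_N,\dots,\Pi_1)$ is \emph{regular} if each $\Pi_k$ is Lipschitz on $[0,1]$ and each $\Delta_k(\lambda,P_k(\lambda))^{-1}$ exists almost everywhere and is essentially bounded. For $k=N$ the variables $\xi,\zeta$ are absent, and \eqref{ric} is the usual Riccati equation without delay.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold.

(i) Equation \eqref{main} is uniformly well posed if and only if the cascade \eqref{ric} has a regular solution. The regular solution is unique.

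(ii) In that case, let the data be deterministic. On the $k$th cell, the solution of \eqref{main} is given by $\R^{n_k}$-valued processes $X=(x_k,\xi)$ and $\varphi$ through
\begin{equation}\label{loop}
\left\{\begin{aligned}
&(\theta_k,\sigma_k)=\mathbf C_k\,(X,\ \Pi_kX+\varphi)+\gamma,\\
&dX=\big[(\mathbf a_k+\mathbf b_k\Pi_k)X+\mathbf b_k\varphi+\alpha\big]d\lambda+(\sigma_k\,dM,\,0),&&X(0)=(x(k-1),0),\\
&d\varphi=\big[(\mathbf d_k-\Pi_k\mathbf b_k)\varphi+\beta-\Pi_k\alpha\big]d\lambda,&&\varphi(1)=\varphi_k .
\end{aligned}\right.
\end{equation}
The operator $\mathbf C_k(\lambda)$ is bounded and deterministic, and the vector $\varphi_k$ is deterministic. The terms $\alpha(\lambda),\beta(\lambda),\gamma(\lambda)$ are deterministic affine functions of the past values $\theta_1(\lambda),\dots,\theta_{k-1}(\lambda)$. In particular, $\theta$ has order at most $n_k$ on the $k$th cell.

(iii) For random data, \eqref{loop} holds with a martingale term added to the last equation. Then $\varphi_k$ is random and the constant terms of $\alpha,\beta,\gamma$ are adapted processes; these depend only on $(\rho,\eta)$.
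\end{thm}

\begin{rmk}\label{rmk:loop}
The proof obtains $\mathbf C_k,\alpha,\beta,\gamma,\varphi_k$ in (ii) by linear elimination and linear ordinary differential equations. By variation of constants, $\varphi(\lambda)$ is an affine function of finitely many running integrals of $\theta$ against deterministic weights, read at the times $l-1+\lambda$ and $l$ with $l<k$. So \eqref{loop} needs only finitely many integrators, samplers and point delays. In the original time scale these delays are affine functions of time on each cell, and they are constant if the cells have equal length. The number $n_k$ counts the states that respond to the noise of the current cell.
\end{rmk}

The proof passes through a deterministic problem. For a bounded measurable matrix function $P$, let $(D_s)$ be the following system for $\vartheta=(x,y,z,u)\in L^2(s,T;\mathbb H)$, with data $(a,\rho,\eta,v)$:
\begin{equation}\label{det}
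\begin{gathered}
(f,b,\sigma,h)=\A\vartheta+\rho,\qquad x'=b,\qquad y'=f,\qquad z=P\sigma+v,\qquad h=0,\\
x(s)=a,\qquad y(T)=Gx(T)+\eta .
\end{gathered}
\end{equation}
We call $P$ \emph{consistent} on $[s_0,T]$ if two conditions hold for every $s\in[s_0,T)$. First, $(D_s)$ is uniquely solvable, with an $L^2$ bound uniform in $s$. Second, the solution with data $(a,0,0,0)$ satisfies $y(s)=P(s)a$.

We shall use the functions $\omega_j(t)=\sqrt2\cos(2\pi jt)$. Multiplication by $\omega_j$ commutes with integer shifts. For $\psi\in L^2$, we have $\omega_j\psi\to0$ weakly and $\|\omega_j\psi\|\to\|\psi\|$.

\begin{lem}\label{lem:det}
A function $P$ is consistent on $[k-1,N]$ if and only if \eqref{ric} has regular solutions $\Pi_N,\dots,\Pi_k$ with $P_l=\Pi_l^{11}$ on $[0,1)$ for $l\ge k$. In that case the solution of $(D_s)$ depends measurably on $s$ and satisfies, uniformly in $s$,
\begin{equation}\label{L1}
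\sup|x|+\sup|y|\le C\big(|a|+|\eta|+\|\rho\|_{L^1}+\|v\|_{L^1}\big).
\end{equation}
Moreover $(z,u)$ is bounded by $C|a|$ when the data are $(a,0,0,0)$.
\end{lem}
\begin{proof}
We use downward induction on $k$. Suppose that $P$ is consistent on $[k,N]$ and corresponds to $\Pi_N,\dots,\Pi_{k+1}$.

\emph{Step 1: the terminal value.} Condition \eqref{match} is a square linear system for $(y,\zeta,e)$. If $x=0$ and $\xi=0$, then $\chi_{k+1}=\Psi_k\zeta$ defines a solution of $(D_k)$ with zero data. Hence $\zeta=0$, $y=0$ and $e=0$. So $\mathbf G_k$ is well defined. For $k=N$ it equals $G$.

\emph{Step 2: the algebraic part.} Extend $P$ boundedly to the $k$th cell, and suppose that $(D_{k-1})$ is well posed. Parametrize the pairs $(x,y)$ with $x(k-1)=0$ and $y(N)=Gx(N)$ by their derivatives. With $\Gamma=\A\vartheta$, the operator
\[
\mathcal T(x',y',w)=(x'-b,\ y'-f,\ z-P\sigma,\ h)
\]
is then invertible. Let $\mathcal T^0$ be obtained by dropping the contribution of $(x,y)$ to $\Gamma$. The difference $\mathcal T-\mathcal T^0$ is compact, and $\mathcal T^0$ commutes with every $\omega_j$. Letting $j\to\infty$ in $\|\omega_j\psi\|\le C\|\mathcal T\omega_j\psi\|$ gives $\|\psi\|\le C\|\mathcal T^0\psi\|$. The same argument applies to the adjoint, so $\mathcal T^0$ is invertible. It is block triangular, and its diagonal blocks are identities and multiplication by $\Delta_k(\cdot,P_k)$. Hence $\Delta_k(\cdot,P_k)^{-1}$ is essentially bounded.

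\emph{Step 3: a two-point problem.} Suppose that $\Delta_k(\cdot,P_k)^{-1}$ is essentially bounded. Let $s=k-1+\mu$ with $0\le\mu<1$, and first take data $(a,0,0,0)$. For $\lambda<\mu$ we have $\theta_k=0$, so $\chi_{k+1}=\Psi_k\zeta$ with $\zeta=\chi_{k+1}(0)$. For $\lambda>\mu$ we have $\chi_k'=H_k\chi_k$. Thus $(D_s)$ is equivalent to \eqref{XY} on $[\mu,1]$, with $p=P_k(\lambda)$ and
\[
X(\mu)=(a,0),\qquad Y(1)=\mathbf G_kX(1).
\]
General data add forcing terms to \eqref{XY} that are pointwise bounded by $(\rho_l,v_l)_{l\ge k}$. They also add terms to the two boundary conditions, bounded by the right side of \eqref{L1}.

Let $(\mathbf X,\mathbf Y)$ be the matrix solution of \eqref{XY} with value $(I,\mathbf G_k)$ at $\lambda=1$. Then $(D_s)$ is uniquely solvable exactly when $\mathbf X(\mu)$ is invertible. If this holds on all of $[0,1]$, variation of constants gives the uniform bounds and the measurability in the statement. In that case $\Pi=\mathbf Y\mathbf X^{-1}$ solves the differential equation in \eqref{ric} with $p=P_k(\lambda)$, and $y(s)=\Pi^{11}(\mu)a$ for the data $(a,0,0,0)$.

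If $P$ is consistent on $[k-1,N]$, Steps 2 and 3 therefore give a regular solution with $\Pi^{11}=P_k$. Conversely, let $\Pi_k$ be regular and put $P_k=\Pi_k^{11}$. The solution of $\mathbf X'=(\mathbf a_k+\mathbf b_k\Pi_k)\mathbf X$, $\mathbf X(1)=I$, is invertible, and $(\mathbf X,\Pi_k\mathbf X)$ solves \eqref{XY}. By Step 3, $P$ is consistent.
\end{proof}

\begin{lem}\label{lem:nec}
If \eqref{main} is uniformly well posed, there is a consistent function $P$ on $[0,T]$.
\end{lem}
\begin{proof}
\emph{Step 1: definition of $P$.} For deterministic data, the solution of $(S_s)$ is $\F^s_T$-measurable, because by (M1) its conditional expectation given $\F_T^s$ is again a solution. Multiplying a solution by an $\F_s$-measurable scalar multiplies its data by that scalar. By linearity and continuity, for all $\F_s$-measurable data,
\[
y(s)=P(s)a+\mathsf L_s(\rho,\eta),
\]
where $P(s)$ and $\mathsf L_s$ are deterministic, linear and uniformly bounded. Let $\theta^sa$ be the solution with data $(a,0,0)$. Put $P(T)=G$, $\mathsf L_T(\rho,\eta)=\eta$ and $\theta^T=0$.

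Let $\theta$ solve $(S_s)$ with deterministic data. For $t>s$, its restriction to $[t,T]$ solves $(S_t)$ with data $(x(t),\,\rho+\A(\theta\one_{[s,t)}),\,\eta)$. Hence
\begin{equation}\label{flow}
y(t)=P(t)x(t)+\mathsf L_t\big(\rho+\A(\theta\one_{[s,t)}),\eta\big).
\end{equation}
For $\theta=\theta^sa$, these data tend to $(a,0,0)$ as $t\downarrow s$. So $s\mapsto P(s)$ is right-continuous, and $s\mapsto\theta^s$ is right-continuous in $L^2$.

\emph{Step 2: existence for $(D_s)$.} Let $\pi=\{s_i\}$ be a partition of $[s,T]$. Put $J_i=[s_i,s_{i+1})$ and $P^\pi=P(s_{i+1})$ on $J_i$. Then $P^\pi\to P$ boundedly as the mesh $|\pi|$ tends to zero. Apply $I-\E_{s_i}$ to \eqref{flow} at $t=s_{i+1}$:
\[
\int_{J_i}(z-P^\pi\sigma)dM=\mathsf L_{s_{i+1}}\big(\A((\theta-\E_{s_i}\theta)\one_{J_i}),0\big)+(I-\E_{s_i})\int_{J_i}(P^\pi b-f)dt .
\]
Summing the second moments gives
\[
\|z-P^\pi\sigma\|^2\le C\sum_i\|(\theta-\E_{s_i}\theta)\one_{J_i}\|^2+C|\pi|\,\|\Gamma\|^2 .
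\]
The right side tends to zero. Indeed, this is clear for simple predictable $\theta$, and it follows in general by density. So $z=P\sigma$, and $\E\theta$ solves $(D_s)$ with $v=0$. It satisfies the uniform bound, and $y(s)=P(s)a$ when $\rho=0$ and $\eta=0$. A nonzero $v$ is reduced to this case by replacing $z$ with $z-v$.

\emph{Step 3: uniqueness for $(D_s)$.} Let $\vartheta$ solve $(D_s)$ with zero data, and let $\sigma$ be its deterministic coefficient in \eqref{det}. Put $m_i(t)=\int_{s_i}^t\sigma\,dM$ and
\[
\Upsilon=\sum_i(m_i,P^\pi m_i,0,0)\one_{J_i}+\big(0,0,(P^\pi-P)\sigma,0\big),\qquad
\Theta=\vartheta+\Upsilon+\sum_i\theta^{s_{i+1}}m_i(s_{i+1}).
\]
The first two components of $\Upsilon$ at time $s_{i+1}-$ are the initial values of the first two components of $\theta^{s_{i+1}}m_i(s_{i+1})$. Using (M1), we see that $\Theta$ solves $(S_s)$ with data $(0,\rho^\pi,0)$, where
\[
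\rho^\pi(t)=-\E_t[(\A\Upsilon)(t)]-\sum_i\one_{J_i}(t)\,\E[(\A\theta^{s_{i+1}})(t)]\,m_i(t).
\]
We have $\|\Upsilon\|\to0$. The squared norm of the sum is at most $\int|\sigma(r)|^2\varepsilon_\pi(r)dr$, where
\[
\varepsilon_\pi(r)=\|\E\A\theta^{s_{i+1}}\|^2_{L^2(J_i)},\qquad r\in J_i .
\]
These functions are uniformly bounded. They tend to zero at each $r$, because $\theta^{s_{i+1}}\to\theta^r$ in $L^2$ and $J_i$ shrinks to $r$. Hence $\rho^\pi\to0$ and $\Theta\to0$. Since $\E\Theta=\vartheta+\E\Upsilon$, we get $\vartheta=0$.
\end{proof}

\begin{lem}\label{lem:suf}
If $P$ is consistent on $[0,T]$, then \eqref{main} is uniformly well posed, and the solution of $(S_s)$ with deterministic data $(a,0,0)$ has $y(s)=P(s)a$. Let $\mathcal S_s$ be the solution operator of $(D_s)$. The solution of \eqref{main} satisfies
\begin{equation}\label{fac}
\E\theta=\mathcal S_0(a,\E\rho,\E\eta,\E v),\qquad \nabla^i_s\theta=\mathcal S_s\big(\sigma^i(s),\nabla^i_s\rho,\nabla^i_s\eta,\nabla^i_sv\big),
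\end{equation}
where $v=z-P\sigma$. The process $v$ depends only on $(\rho,\eta)$ and vanishes for deterministic data.
\end{lem}
\begin{proof}
Let $\theta$ solve \eqref{main}. By the stochastic Fubini theorem, for $t\ge s$,
\begin{equation}\label{fub}
\nabla^i_sx(t)=\sigma^i(s)+\int_s^t\nabla^i_sb(r)dr,\qquad \nabla^i_sy(t)=z^i(s)+\int_s^t\nabla^i_sf(r)dr .
\end{equation}
Together with \eqref{comm}, this gives \eqref{fac}. Let $\Lambda_s(\rho,\eta,v)$ be the value $y(s)$ for $(D_s)$ with data $(0,\rho,\eta,v)$. By consistency, the initial value of $\nabla_s^iy$ in \eqref{fub} yields
\begin{equation}\label{B}
v^i(s)=\Lambda_s(\nabla^i_s\rho,\nabla^i_s\eta,\nabla^i_sv).
\end{equation}
Let $K(\cdot,s)a$ be the coefficient $\sigma$ in $(D_s)$ for the data $(a,0,0,0)$. Inserting \eqref{fac} into the formula for $\Gamma$ yields
\begin{equation}\label{Fw}
\sigma(t)=\psi(t)+\sum_i\int_0^tK(t,s)\sigma^i(s)dM^i_s ,
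\end{equation}
where $\psi$ is a bounded linear function of $(a,\rho,\eta,v)$. By Lemma \ref{lem:det}, both \eqref{B} and \eqref{Fw} satisfy the hypotheses of Lemma \ref{lem:volt}. So \eqref{B} determines $v$, then \eqref{Fw} determines $\sigma$, and \eqref{fac} determines $\theta$, with the required estimate. For deterministic data, \eqref{B} gives $v=0$.

Conversely, solve \eqref{B} and \eqref{Fw}, and define $\theta$ by \eqref{fac} and \eqref{rep}. It is adapted. By \eqref{comm} and \eqref{Fw}, the third component of $\E_t[\A\theta]+\rho$ is the given $\sigma$. The relations $h=0$, $z=P\sigma+v$ and the terminal condition hold for $\E\theta$ and for each $\nabla_s^i\theta$, hence for $\theta$. By \eqref{B}, the identities \eqref{fub} hold, and these give the two differential equations.

For an initial time $s_0>0$, use the same argument with $\E_{s_0}$ in place of $\E$. The constants do not depend on $s_0$. The first identity in \eqref{fac} then gives $y(s_0)=P(s_0)a$ for the data $(a,0,0)$.
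\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from the three lemmas. For uniqueness, Lemma \ref{lem:suf} identifies $P$ from the solutions of $(S_s)$, and $P$ determines the coefficients of \eqref{ric}.

For (ii) and (iii), fix $k$ and write $\E^\lambda=\E_{k-1+\lambda}$. Call a term \emph{exogenous} if it depends only on $(\rho,\eta)$. By Lemma \ref{lem:suf}, $v$ is exogenous.

Apply $\E_k$ to the equations on the cells $l>k$, including $z_l=P_l\sigma_l+v_l$. Eliminate the variables $\E_kw_l$ by means of $\Delta_{k+1}^{-1}$. The forecast $\bar\chi=\E_k\chi_{k+1}$ then satisfies, pathwise,
\[
\bar\chi'=\bar H_{k+1}\bar\chi+\sum_{j\le k}E_j(\lambda)\theta_j+g ,
\]
with bounded deterministic $E_j$ and exogenous $g$. Define $\xi,\xi^0,\zeta$ by
\[
\xi'=\bar H_{k+1}\xi+\sum_{j\le k}E_j\theta_j,\qquad (\xi^0)'=\bar H_{k+1}\xi^0+g,\qquad \xi(0)=\xi^0(0)=0,\qquad \zeta(\lambda)=\E^\lambda\bar\chi(0).
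\]
Then $\xi$ is adapted, $\zeta$ is a martingale, and $\bar\chi=\xi+\xi^0+\Psi_k\bar\chi(0)$. Therefore
\begin{equation}\label{fore}
\E^\lambda\chi_{k+1}(\lambda)=\xi(\lambda)+\Psi_k(\lambda)\zeta(\lambda)+\E^\lambda\xi^0(\lambda).
\end{equation}

Next apply $\E^\lambda$ to the algebraic equations on the cells $l\ge k$. We obtain \eqref{alg} for the variables $\E^\lambda\theta_l(\lambda)$, with additional terms that are exogenous or linear in $\theta_1(\lambda),\dots,\theta_{k-1}(\lambda)$. Note that $\E^\lambda\theta_k(\lambda)=\theta_k(\lambda)$. Invert $\Delta_k$ and use \eqref{fore}. With $X=(x_k,\xi)$ and $Y=(y_k,\zeta)$, this gives
\[
(\theta_k,\sigma_k)=\mathbf C_k(X,Y)+\gamma .
\]
It also shows that the drifts of $X$ and $Y$ are
\[
\mathbf a_kX+\mathbf b_kY+\alpha\qquad\text{and}\qquad \mathbf c_kX+\mathbf d_kY+\beta ,
\]
with $\alpha,\beta,\gamma$ as in the statement. The coefficients are those of \eqref{XY}, because eliminating first $(w_l)_{l>k}$ and then $w_k$ is the same as eliminating all of them at once.

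At $\lambda=1$ we have
\[
\big(x_k(1),y_k(1),\bar\chi(1)\big)=\big(\bar\chi(0),\,e,\,Ge+\E_k\eta\big),\qquad e=\E_kx(T).
\]
This is \eqref{match} with exogenous terms. Hence $Y(1)=\mathbf G_kX(1)+\varphi_k$ with $\varphi_k$ exogenous. By \eqref{ric}, the process $\varphi=Y-\Pi_kX$ has drift $(\mathbf d_k-\Pi_k\mathbf b_k)\varphi+\beta-\Pi_k\alpha$. This proves (iii).

For deterministic data, all exogenous terms are deterministic, so $\alpha,\beta,\gamma$ are $\F_{k-1}$-measurable. The pathwise solution of the last equation in \eqref{loop} is then $\F_{k-1}$-measurable. By uniqueness for linear BSDEs it equals $\varphi$. This proves (ii).
\end{proof}

\section{Applications to linear quadratic problems}

All coefficients in this section are bounded and deterministic. The state and adjoint equations below are linear delayed SDEs or linear anticipated BSDEs. They are uniquely solvable, with $L^2$ estimates, by proceeding in steps of length $\min_j\delta_j$; compare \cite[Section 2]{XTM}.

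\subsection{Forward LQ stochastic control problem}

Write $\bv=(x,u)$, and let
\[
\mathcal B=\sum_{j=0}^qB_j(t)U_j,\qquad \mathcal C=\sum_{j=0}^qC_j(t)U_j,\qquad \mathcal Q=\sum_{i,j=0}^qU_i^*Q_{ij}(t)U_j .
\]
Here $C_j$ maps $\R^{n+m}$ into $\mathbb K$, $Q_{ij}^\top=Q_{ji}$, and $G$ is symmetric. The state equation and the cost are
\begin{gather}
dx=(\mathcal B\bv+b_0)dt+(\mathcal C\bv+\sigma_0)dM,\qquad x(0)=a,\label{state}\\
J(u)=\E\Big[\ip{Gx(T)+2\eta}{x(T)}+\int_0^T\ip{\mathcal Q\bv+2\ell}{\bv}dt\Big].\label{cost}
\end{gather}
The data $(a,b_0,\sigma_0,\ell,\eta)$ are square integrable, and they absorb nonzero initial paths.

\medskip\noindent\textbf{Problem (FLQ).} Minimize $J(u)$ over $u\in L^2_{\mathbb F}(0,T;\R^m)$.
\medskip

This includes Problem (LQDL) of \cite{XTM} when its coefficients are deterministic and square summable over the Teugels martingales. Let $J^0$ be the cost for zero data. The problem is \emph{uniformly convex} if $J^0(u)\ge c\|u\|^2$ for some $c>0$. Its Hamiltonian system is \eqref{main}, with $b,\sigma$ as in \eqref{state} and
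\begin{equation}\label{ham}
(-f,h)=\E_t[\mathcal Q\bv+\mathcal B^*y+\mathcal C^*z]+\ell .
\end{equation}
Indeed, for any $u$, It\^o's formula shows that the gradient of $J$ is $2h$.

When $\Sigma$ is finite, we work in the normalized time of Section 3. Let $\mathcal R_P$ be the $uu$-block of $\mathcal Q+\mathcal C^*P\mathcal C$. After stacking the cells, it is multiplication by a symmetric $Nm\times Nm$ matrix function. Since $\sigma$ does not depend on $z$, inverting $\Delta_k$ amounts to inverting a trailing principal submatrix of $\mathcal R_P$. The noise enters \eqref{ric} only through the finite matrices $\sum_i(C^i_j)^\top PC^i_l$.

\begin{thm}\label{thm:flq}
Let $\Sigma$ be finite. Problem (FLQ) is uniformly convex if and only if the cascade \eqref{ric} for \eqref{ham} has a regular solution with $\mathcal R_P\ge cI$ for some $c>0$. In that case the unique optimal control is given by Theorem \ref{thm:main}. For deterministic data, \eqref{loop} is a feedback law in terms of the current state and the past of $(x,u)$, and the optimal pair has order at most $n_k$ on the $k$th cell.
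\end{thm}
\begin{proof}
Suppose that the problem is uniformly convex. The inequality $J^0(u)\ge c\|u\|^2$ applies to controls that vanish before $s$. So the problem started at $s$ has a unique critical point for all data, with a bound independent of $s$. Hence the Hamiltonian system is uniformly well posed, and Theorem \ref{thm:main} applies. The operators $\mathcal B^*$ and $\mathcal C^*$ contain no delays, so $A_{lj}\theta_j$ involves only $\bv_j$ when $j<l$. Thus $\xi,\alpha,\beta,\gamma$ depend only on the past of $\bv$, which gives the last assertion.

It remains to show that, given a regular solution, uniform convexity is equivalent to $\mathcal R_P\ge cI$. For two solutions of $(S_s)$ with data $(a,0,0)$ and $(\tilde a,0,0)$, It\^o's formula gives
\[
\ip{P(s)a}{\tilde a}=\E\Big[\ip{Gx(T)}{\tilde x(T)}+\int_s^T\ip{\mathcal Q\bv}{\tilde\bv}dt\Big].
\]
So $P$ is symmetric. For deterministic $u\in L^2(s,T)$ and $x'=\mathcal B\bv$, $x(s)=a$, put
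\[
\mathsf j_s(a,u)=\ip{Gx(T)}{x(T)}+\int_s^T\ip{(\mathcal Q+\mathcal C^*P\mathcal C)\bv}{\bv}dt,\qquad \mathsf j(u)=\mathsf j_0(0,u).
\]
The optimality system of $\mathsf j_s$ is $(D_s)$. Hence the Hessian of $\mathsf j$, restricted to $L^2(s,T)$, is invertible. Also, $\mathsf j_s(a,\cdot)$ has a unique critical point $u^sa$, and
\[
\mathsf j_s(a,u)=\ip{P(s)a}a+\mathsf j(u-u^sa).
\]
For zero data in \eqref{state}, the orthogonal decomposition \eqref{rep} and \eqref{fub} give
\[
J^0(u)+\E\int_0^T\ip{P\sigma}\sigma dt=\mathsf j(\E u)+\sum_i\E\int_0^T\mathsf j_s(\sigma^i(s),\nabla^i_su)ds .
\]
Combining the last two identities, we obtain
\begin{equation}\label{square}
J^0(u)=\mathsf j(\E u)+\sum_i\E\int_0^T\mathsf j\big(\nabla^i_su-u^s\sigma^i(s)\big)ds .
\end{equation}
Note also that $\mathsf j(u)-\ip{\mathcal R_Pu}u$ is a compact quadratic form.

Suppose $J^0\ge c\|\cdot\|^2$, and let $\bar u$ be deterministic. Choose a deterministic $\ell$, with the other data zero, so that $\bar u$ is the control in $(D_0)$. By \eqref{fac}, the stochastic optimal control satisfies $\E u=\bar u$ and $\nabla^i_su=u^s\sigma^i(s)$. So \eqref{square} gives $\mathsf j(\bar u)=J^0(u)\ge c\|\bar u\|^2$. Applying this to $\omega_j\bar u$ and letting $j\to\infty$ gives $\mathcal R_P\ge cI$.

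Conversely, suppose $\mathcal R_P\ge cI$. Let $s^*$ be the infimum of those $s\le T$ for which $\mathsf j\ge0$ on $L^2(s,T)$. By density $\mathsf j\ge0$ on $L^2(s^*,T)$, and by invertibility $\mathsf j\ge c'\|\cdot\|^2$ there, for some $c'>0$. If $s^*>0$, choose $s_r\uparrow s^*$ and unit vectors $u_r\in L^2(s_r,T)$ with $\mathsf j(u_r)<0$. A subsequence converges weakly to some $u\in L^2(s^*,T)$, and along it
\[
\mathsf j(u_r)=\mathsf j(u)+\ip{\mathcal R_P(u_r-u)}{u_r-u}+o(1)\ge\min(c,c')+o(1).
\]
This is a contradiction. So $\mathsf j\ge0$, and $J^0\ge0$ by \eqref{square}. The Hessian of $J^0$ is invertible, because the Hamiltonian system is well posed. Hence $J^0$ is uniformly convex.
\end{proof}

\subsection{Backward LQ stochastic control problem}

Now write $\bv=(y,z,u)$. Let $\mathcal B$ be a difference operator that acts on $(y,z)$ only through present and advanced values. Let $\mathcal Q$ be a selfadjoint difference operator with $\int_0^T\ip{\mathcal Q\bv}\bv dt\ge c\|u\|^2$ for some $c>0$, and let $G_0\ge0$ be a symmetric matrix. Consider
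\[
dy=(\E_t[\mathcal B\bv]+f_0)dt+z\,dM,\qquad y(T)=\eta,\qquad
J(u)=\ip{G_0y(0)}{y(0)}+\E\int_0^T\ip{\mathcal Q\bv}\bv dt .
\]
\textbf{Problem (BLQ).} Minimize this cost over $u\in L^2_{\mathbb F}(0,T;\R^m)$.
\medskip

This is the deterministic-coefficient form of Problem (LQAL) of \cite{XTM}, with several delays allowed. Consider \eqref{main} with $G=0$, with $f$ as above, and with
\begin{equation}\label{ham2}
(-b,-\sigma,h)=\E_t[\mathcal Q\bv+\mathcal B^*x].
\end{equation}

\begin{thm}\label{thm:blq}
Let $\Sigma$ be finite. The cascade \eqref{ric} for \eqref{ham2} has a regular solution. The unique optimal control of Problem (BLQ) is given by Theorem \ref{thm:main}(iii) with
\[
a=-\big(I+G_0P(0)\big)^{-1}G_0\,y^0,
\]
where $y^0$ is the value of $y(0)$ for $a=0$.
\end{thm}
\begin{proof}
By It\^o's formula, $(S_s)$ is the optimality system for the cost
\[
\E\int_s^T\ip{\mathcal Q\bv}\bv dt-2\E\ip a{y(s)},
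\]
with linear terms added to account for $\rho$. This cost is uniformly convex, with a constant independent of $s$. So \eqref{main} is uniformly well posed, and Theorem \ref{thm:main} applies.

For solutions with data $(a,0,0)$ and $(\tilde a,0,0)$, It\^o's formula gives $\ip{P(0)a}{\tilde a}=\E\int_0^T\ip{\mathcal Q\bv}{\tilde\bv}dt$. Hence $P(0)\ge0$ and $I+G_0P(0)$ is invertible. The optimality condition for Problem (BLQ) is \eqref{ham2} together with $x(0)=-G_0y(0)$. Since $y(0)=P(0)a+y^0$, this determines $a$ as stated.
\end{proof}

\subsection{The obstruction and the minimal order}

We return to the original time scale and to arbitrary delays. The lower bounds come from the scalar, uniformly convex problem
\begin{equation}\label{test}
dx=u\,dt+dW^1,\qquad x=0\ \text{on }(-\infty,0],\qquad J(u)=\E\int_0^T\Big(u(t)^2+\sum_{j=1}^q\big(x(t)-x(t-\delta_j)\big)^2\Big)dt .
\end{equation}
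For the generic statement, fix $n,m\ge1$ and a finite set $I_0\subset I$ containing $1$. Consider the problems \eqref{state}--\eqref{cost} whose coefficients and data are constant and deterministic, and in which only the martingales $M^i$, $i\in I_0$, occur. They are parametrized by a Euclidean space. Let $\mathcal P$ be the subset of uniformly convex problems.

\begin{thm}\label{thm:sharp}
(i) If $\Sigma$ is infinite, the optimal state of \eqref{test} is not finite dimensional.

(ii) The set $\mathcal P$ is nonempty and open. If $\Sigma$ is infinite, then for Lebesgue almost every problem in $\mathcal P$ the optimal state is not finite dimensional.

(iii) Let $q=1$, $T=N\delta_1$ and $d\ge n$. For $n$ independent copies of \eqref{test}, the least order of the optimal state on any subinterval of the $k$th cell is exactly $n_k$.
\end{thm}

Put $\mathcal L=\sum_{j=1}^q(I-U_j)^*(I-U_j)$. The spaces $V_s=\{g\in H^1(0,T):g=0\text{ on }[0,s]\}$ are Hilbert spaces for the inner product
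\[
\mathcal E(g,\tilde g)=\int_0^T\big(g'\tilde g'+(\mathcal Lg)\tilde g\big)dt .
\]
For $0<\tau-\varepsilon<\tau<T$, let $\mathcal H$ be the orthogonal complement of $V_\tau$ in $V_{\tau-\varepsilon}$. Its elements are the $g\in V_{\tau-\varepsilon}$ with $g''=\mathcal Lg$ on $(\tau,T)$ and $g'(T)=0$. Each is determined by its restriction to $[0,\tau]$. For a process $\psi$ and $\phi\in L^2(\tau-\varepsilon,\tau)$, put
\[
\psi_\phi(t)=\E\Big[\psi(t)\int_{\tau-\varepsilon}^\tau\phi\,dW^1\Big].
\]

\begin{lem}\label{lem:resp}
(i) Let $\psi$ have order at most $r$ on $(c,c')$, where $c\le\tau-\varepsilon$ and $\tau<c'$. Then the restrictions of the $\psi_\phi$ to $(\tau,c')$ span a space of dimension at most $r$.

(ii) For the optimal state $x$ of \eqref{test}, the set of all $x_\phi$ is $\mathcal H$.
\end{lem}
\begin{proof}
(i) In Definition \ref{def:order} we have $\alpha_\phi=0$ and $\gamma_\phi=0$. The increments of $\mathfrak m$ after $\tau$ are orthogonal to $\F_\tau$. So $X_\phi'=FX_\phi$ and $\psi_\phi=CX_\phi$ on $(\tau,c')$.

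(ii) By \eqref{ham}, $u(t)=-\E_t\int_t^T\mathcal Lx$. We have $x_\phi\in V_{\tau-\varepsilon}$ and $x_\phi'=u_\phi+\phi$. For $t>\tau$ this gives $x_\phi'(t)=-\int_t^T\mathcal Lx_\phi$, so $x_\phi\in\mathcal H$. For $\tau-\varepsilon<t<\tau$,
\[
x_\phi'(t)=\phi(t)+\int_{\tau-\varepsilon}^t\E[\nabla^1_su(t)]\,\phi(s)ds .
\]
This is a Volterra equation with square-integrable kernel. Hence $x_\phi'$ can be prescribed arbitrarily in $L^2(\tau-\varepsilon,\tau)$.
\end{proof}

Let $\mathcal G_\tau$ be the graph of the points reachable from $\tau$ by steps $\pm\delta_j$ inside $[\tau,T)$, with these steps as edges.

\begin{lem}\label{lem:rank}
Suppose that $T-\tau\notin\sum_j\mathbb Z\delta_j$ and that $\mathcal G_\tau$ has a vertex at distance $D$ from $\tau$. For all small $\varepsilon$, the restrictions of the elements of $\mathcal H$ to $(\tau,\tau+\varepsilon)$ span a space of dimension greater than $D$.
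\end{lem}
\begin{proof}
Let $L$ be the symmetric matrix indexed by the vertices, with
\[
L_{pp}=q+\#\{j:p+\delta_j<T\},\qquad L_{pp'}=-1\ \text{ for adjacent }p,p',
\]
and all other entries zero. Let $e$ be the indicator of the vertex $\tau$. For a function $g$, write $\mathbf g(r)=(g(p+r))_p$.

Only finitely many vertices lie within distance $D+1$ of $\tau$, and no step from one of them lands at $T$. So, for small $\varepsilon$, the intervals $p+(-\varepsilon,\varepsilon)$ around these vertices are disjoint subsets of $(0,T)$. Moreover, for $g\in V_{\tau-\varepsilon}$, $|r|<\varepsilon$ and $p$ within distance $D$,
\[
(\mathcal Lg)(p+r)=(L\mathbf g(r))_p .
\]
Let $J$ be $(0,\varepsilon)$ or $(-\varepsilon,0)$. If $g''=\mathcal Lg$ on all these intervals $p+J$, induction gives
\begin{equation}\label{jets}
g^{(2k)}(\tau+r)=\ip{L^ke}{\mathbf g(r)},\qquad r\in J,\quad 0\le k\le D .
\end{equation}

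Suppose that the dimension is at most $D$. The $D+1$ functionals $g\mapsto g^{(2k)}(\tau+)$ are then linearly dependent on $\mathcal H$. By \eqref{jets}, there is a vector $\mathbf m=\sum_{k\le D}c_kL^ke$, with the $c_k$ not all zero, such that $\ip{\mathbf m}{\mathbf g(0)}=0$ for all $g\in\mathcal H$.

This vector is nonzero. To see this, let $k$ be the largest index with $c_k\ne0$, and let $p$ be at distance $k$ from $\tau$. Then $\mathbf m_p$ equals $(-1)^kc_k$ times the number of shortest paths from $\tau$ to $p$.

Let $\tilde g\in V_{\tau-\varepsilon}$ be the Riesz representative defined by
\[
\mathcal E(\tilde g,g)=\ip{\mathbf m}{\mathbf g(0)}\qquad\text{for all }g\in V_{\tau-\varepsilon}.
\]
It is nonzero because $\mathbf m\ne0$. It is orthogonal to $\mathcal H$, so it belongs to $V_\tau$. It also satisfies $\tilde g''=\mathcal L\tilde g$ on $(\tau-\varepsilon,T)$ away from the support of $\mathbf m$. Apply \eqref{jets} to $\tilde g$ with $J=(-\varepsilon,0)$. The left side vanishes, and letting $r\uparrow0$ gives $\ip{L^ke}{\tilde{\mathbf g}(0)}=0$ for all $k\le D$. Therefore $\mathcal E(\tilde g,\tilde g)=\ip{\mathbf m}{\tilde{\mathbf g}(0)}=0$, a contradiction.
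\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Considering the last visit of a path to $\{0,T\}$, we see that $\Sigma\subset\mathcal G_0\cup(T-\mathcal G_0)$. So $\mathcal G_0$ is infinite. Any finite connected part of $\mathcal G_0$ containing $0$, translated by a small $\tau>0$, lies in $\mathcal G_\tau$. All degrees are at most $2q$. Hence, for every $D$ and all small $\tau>0$, the graph $\mathcal G_\tau$ has a vertex at distance $D$ from $\tau$.

Given $c'\in(0,T)$ and $D$, choose such a $\tau<c'$ outside the countable set excluded in Lemma \ref{lem:rank}, and choose $\varepsilon$ small. By Lemmas \ref{lem:resp}(ii) and \ref{lem:rank}, there are $\phi_0,\dots,\phi_D$ for which the $x_{\phi_i}$ are linearly independent on $(\tau,c')$. By Lemma \ref{lem:resp}(i), $x$ has no finite order on any interval $(0,c')$.

(ii) The integral form of \eqref{state} is a linear equation in $L^2_{\mathbb F}$ whose operator depends affinely on the parameters and is always invertible. So the Hessian and the linear part of $J$ are real analytic in the parameters. It follows that $\mathcal P$ is open and that the optimal state is an analytic $L^2_{\mathbb F}$-valued function on $\mathcal P$.

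The set $\mathcal P$ is connected. Indeed, given two of its points, increase the weight of $|u(t)|^2$ in both by the same large amount; the segment between the resulting points lies in $\mathcal P$. The set $\mathcal P$ also contains \eqref{test}, placed in the first coordinates, with the other states equal to zero and the other controls penalized by their squares.

Fix $D$ and a rational $c'\in(0,T)$, and take $\tau,\phi_0,\dots,\phi_D$ as in (i). The Gram determinant of the $x_{\phi_i}$ in $L^2(\tau,c')$ is analytic on $\mathcal P$ and nonzero at \eqref{test}. So it vanishes only on a null set. Outside the countable union of these null sets, Lemma \ref{lem:resp}(i) excludes finite order on every interval $(0,c')$.

(iii) The upper bound is Theorem \ref{thm:flq}. For the lower bound, apply Lemma \ref{lem:resp} to integrals against each of $W^1,\dots,W^n$. The responses of different copies lie in different coordinates, so it suffices to treat $n=1$.

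Put $\delta=\delta_1$ and $D=N-k$. Take $(\tau-\varepsilon,\tau+\varepsilon)$ inside the given subinterval. For $g\in\mathcal H$ and $t$ in the $k$th cell, let $\mathbf g(t)=(g(t+p\delta))_{0\le p\le D}$, and let $\mathbf g_+$ consist of its last $D$ components. Then
\[
\mathbf g''=L\mathbf g\quad\text{on }(\tau,k\delta),\qquad\qquad \mathbf g_+''=L_+\mathbf g_+-e_1g\quad\text{on }((k-1)\delta,\tau).
\]
Here $L$ is a constant tridiagonal matrix with off-diagonal entries $-1$, and $L_+$ is $L$ without its first row and column. Write the second system as $Z'=F_+Z+\mathbf eg$ with $Z=(\mathbf g_+,\mathbf g_+')\in\R^{2D}$. It is controllable, because $e_1$ is a cyclic vector of $L_+$.

On $[\tau-\varepsilon,\tau]$, the function $g$ is an arbitrary $H^1$ function vanishing at $\tau-\varepsilon$. Hence the map
\[
\mathcal Jg=\Big(g(\tau),\ \int_{\tau-\varepsilon}^\tau \exp\big((\tau-t)F_+\big)\,\mathbf e\,g(t)dt\Big)
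\]
sends $\mathcal H$ onto $\R^{2D+1}$.

Suppose that $g=0$ on $(\tau,\tau+\varepsilon)$. The tridiagonal structure gives $\mathbf g=0$ there, and hence on $[\tau,k\delta]$. Since $g$ is $C^1$ on $(\tau,T]$, it follows that $Z(\tau)=0$ and $Z((k-1)\delta)=0$. Variation of constants then gives $\mathcal Jg=0$. So $\mathcal J$ factors through the restriction to $(\tau,\tau+\varepsilon)$, and these restrictions span a space of dimension at least $2D+1$. Lemma \ref{lem:resp} completes the proof.
\end{proof}

\begin{rmk}
Theorems \ref{thm:flq} and \ref{thm:sharp} give a dichotomy for Problem (FLQ) with bounded deterministic coefficients and deterministic data. For given delays and horizon, every uniformly convex problem has a finite-dimensional optimal pair if and only if $\Sigma$ is finite. For example, with delays $1$ and $\sqrt2$ this holds for $T<1+\sqrt2$. For $T\ge1+\sqrt2$ it fails for almost every problem in $\mathcal P$. The negative statements concern exact linear realizations in the sense of Definition \ref{def:order}; they do not restrict approximate controllers.
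\end{rmk}

\end{document}
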